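# Truncated Matrix Scaling: Existence Conditions by Minimization over a Cube

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of M. H. Schneider's existence theorem for truncated matrix scaling. For a consistent triple of matrices, the theorem asserts the equivalence of four conditions: solvability of the scaling problem, a pattern condition, a cut condition, and attainment of the infimum in a dual entropy problem. First, we obtain a scaling directly from the cut condition by minimizing one differentiable function over a cube and applying the pigeonhole principle. Second, we check the other implications by direct calculation. No duality, separation, or multiplier theorem is used. Third, we show that the same argument proves Hoffman's circulation theorem, on which the original proof relies, and gives a sharp bound on the scaling factors.

## 1. INTRODUCTION

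A square nonnegative matrix is *balanced* if each row sum equals the corresponding column sum. Given such a matrix $A$, not necessarily balanced, the similarity scaling problem asks for a positive diagonal matrix $D$ that makes $DAD^{-1}$ balanced. Schneider [15] added entrywise bounds $L$ and $U$, obtaining the *truncated scaling problem*:

> Find a positive diagonal matrix $D$ such that $DAD^{-1}$ becomes balanced when every entry outside its bounds is replaced by the nearer bound.

This problem includes both similarity scaling and scaling to prescribed row and column sums; see also the survey [9]. The main existence result of [15], its Theorem 14, gives three conditions that are each equivalent to solvability when $(A,L,U)$ is consistent. We prove that theorem under its original hypotheses. Upper bounds may be infinite, lower and upper bounds may coincide, and $A$ may be reducible.

The original proof goes from the cut condition to a balanced matrix with the pattern of $A$, and from there to a scaling. The first passage uses Hoffman's circulation theorem [8]. The second uses a duality theorem for convex functions on polyhedra [15, Theorem 7], which we neither use nor reprove. Table 1 compares the two proofs.

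**TABLE 1. Ingredients of the two proofs**

| Step | Schneider [15] | This paper |
|---|---|---|
| Cut condition to pattern condition | Hoffman's theorem with perturbed lower bounds | No separate step |
| Construction of the scaling | Primal attainment, the subdifferential sum rule, normal cones of polyhedra | A minimum over a cube and the pigeonhole principle |
| Equivalence with dual attainment | Fenchel duality | A derivative in one variable |

Other techniques are available for the second passage. One can show that the entropy minimizer is positive and then introduce multipliers, as Franklin and Lorenz [6] do for equality constraints. One can study directions of recession of the dual, as Rothblum and H. Schneider [14] do for prescribed row and column sums. One can also quote the equilibrium theorem for monotone networks [11, 12]. Each of these routes calls on a general existence theorem, and each leaves the first passage still to be proved. Here a single lemma with a short elementary proof replaces both passages.

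Section 2 states the problem and rewrites it in terms of vertex potentials. Section 3 proves the lemma, and Section 4 differentiates the dual objective. The theorem is stated and proved in Section 5. Section 6 credits the ideas we have borrowed and gives two corollaries.

## 2. TRUNCATED SCALING

### 2.1. The Problem

Let $A$ and $L$ be real nonnegative $n\times n$ matrices, and let $U$ be an $n\times n$ matrix with entries in $[0,+\infty]$. As in [15], the triple $(A,L,U)$ is *consistent* if

- (C1) $L\le U$;
- (C2) some balanced matrix $X$ with $L\le X\le U$ vanishes wherever $A$ does;
- (C3) $a_{ij}>0$ implies $u_{ij}>0$.

**PROBLEM 1 (Truncated scaling).** For a consistent triple $(A,L,U)$, find $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_i>0$, and a nonnegative matrix $\Lambda$, such that the matrix $X$ with entries $x_{ij}=\lambda_{ij}d_ia_{ij}d_j^{-1}$ is balanced, lies between $L$ and $U$, and satisfies

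$$\lambda_{ij}>1\ \Rightarrow\ x_{ij}=l_{ij},\qquad\qquad \lambda_{ij}<1\ \Rightarrow\ x_{ij}=u_{ij}.$$

### 2.2. Circulations and Potentials

Let $(V,E)$ be a finite directed graph, with loops allowed. For $W\subseteq V$, let $\delta^-(W)$ be the set of edges leaving $W$ and $\delta^+(W)$ the set of edges entering $W$. For a vector $x$ indexed by $E$ and a set $F\subseteq E$, write $x(F)=\sum_{e\in F}x_e$.

The *net outflow* of $x\in\mathbb R^E$ at a vertex $i$ is $b_i(x)=x(\delta^-(\{i\}))-x(\delta^+(\{i\}))$. Since edges inside $W$ cancel,

$$\sum_{i\in W}b_i(x)=x(\delta^-(W))-x(\delta^+(W)),\qquad\text{and in particular}\qquad\sum_{i\in V}b_i(x)=0. \tag{1}$$

We call $x$ a *circulation* if every $b_i(x)$ is zero. By (1), a circulation with $l\le x\le u$ satisfies

$$l(\delta^-(W))\le x(\delta^-(W))=x(\delta^+(W))\le u(\delta^+(W)). \tag{2}$$

The *graph of $A$* has $V=\{1,\dots,n\}$ and $E=\{(i,j):a_{ij}>0\}$. We write $a,l,u$ for the restrictions of $A,L,U$ to $E$. By (C2), $L$ vanishes off $E$. Hence the balanced matrices between $L$ and $U$ that vanish off $E$ are exactly the circulations with $l\le x\le u$, extended by zero.

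For $e\in E$ and $t\in\mathbb R$, put

$$\tau_e(t)=\min\{u_e,\ \max\{l_e,\ a_e\exp t\}\}. \tag{3}$$

This function is continuous and nondecreasing, and it is strictly positive by (C3). A *potential* $p\in\mathbb R^V$ determines a vector $x^p\in\mathbb R^E$ by

$$x^p_e=\tau_e(p_i-p_j)\qquad\text{for } e=(i,j)\in E. \tag{4}$$

**LEMMA 1.** *Let $(A,L,U)$ be consistent, let $p\in\mathbb R^V$, and let $d_i=\exp p_i$. There is a $\Lambda$ such that $(D,\Lambda)$ solves Problem 1 if and only if $x^p$ is a circulation.*

*Proof.* For $e=(i,j)\in E$, put $z_e=a_e\exp(p_i-p_j)>0$. In a solution we have $x_e=\lambda_ez_e\in[l_e,u_e]$. According as $\lambda_e=1$, $\lambda_e>1$, or $\lambda_e<1$, we get $z_e=x_e$, $z_e<x_e=l_e$, or $z_e>x_e=u_e$. In each case $x_e=x^p_e$, so $x^p$ is a circulation.

Conversely, if $x^p$ is a circulation, take $\lambda_e=x^p_e/z_e$ on $E$ and $\lambda_{ij}=1$ off $E$. This gives a solution, because truncation can raise $z_e$ only to $l_e$ and can lower it only to $u_e$. ∎

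## 3. MINIMIZATION OVER A CUBE

In this section $(V,E)$ is any directed graph with $n$ vertices, the $\tau_e:\mathbb R\to\mathbb R$ are any continuous nondecreasing functions, and $x^p$ is defined by (4). The function

$$\Phi(p)=\sum_{e=(i,j)\in E}\ \int_0^{p_i-p_j}\tau_e(t)\,dt$$

is convex and continuously differentiable, with

$$\frac{\partial\Phi}{\partial p_i}(p)=b_i(x^p). \tag{5}$$

**LEMMA 2.** *Suppose that $R>0$ satisfies*

$$\sum_{e\in\delta^-(W)}\tau_e(-R)\ \le\sum_{e\in\delta^+(W)}\tau_e(R) \tag{6}$$

*for every $W\subseteq V$. Then $x^p$ is a circulation for some $p\in\mathbb R^V$.*

*Proof.* Let $p$ minimize $\Phi$ over the compact cube $[0,(n+1)R]^V$, and write $b_i=b_i(x^p)$. Of the $n+1$ disjoint open intervals $(kR,(k+1)R)$, $0\le k\le n$, at least one contains none of the $n$ coordinates of $p$. Fix such a $k$, and let $W=\{i:p_i\le kR\}$.

Without leaving the cube, we can increase any coordinate in $W$ and decrease any coordinate outside $W$. Minimality and (5) therefore give

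$$b_i\ge0\quad\text{for } i\in W,\qquad\qquad b_i\le 0\quad\text{for } i\notin W. \tag{7}$$

An edge $(i,j)$ leaving $W$ has $p_i-p_j\le-R$, and an edge $(i,j)$ entering $W$ has $p_i-p_j\ge R$. By (1), monotonicity, and (6),

$$\sum_{i\in W}b_i\ \le\sum_{e\in\delta^-(W)}\tau_e(-R)-\sum_{e\in\delta^+(W)}\tau_e(R)\ \le\ 0.$$

With (7), this forces $b_i=0$ for all $i\in W$. The remaining $b_i$ are nonpositive and, by (1), sum to zero. So they vanish too. ∎

## 4. THE DUAL ENTROPY PROBLEM

We return to a consistent triple and the functions (3). Let $h_e(s)=s[\ln(s/a_e)-1]$ for $s>0$, and let $h_e(0)=0$. Put $g(x)=\sum_e h_e(x_e)$ if $l\le x\le u$, and $g(x)=+\infty$ otherwise. Let $S\subseteq\mathbb R^E$ be the subspace of circulations. The *dual problem* of [15, (17)] is

$$\inf_{y\in S^\perp}g^*(y),\qquad\text{where}\quad g^*(y)=\sup_{x\in\mathbb R^E}\{\langle x,y\rangle-g(x)\}. \tag{8}$$

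Define $\Delta p\in\mathbb R^E$ by $(\Delta p)_e=p_i-p_j$ for $e=(i,j)$. Then $\langle x,\Delta p\rangle=\sum_ip_ib_i(x)$. Thus $S$ is the kernel of the transpose of $\Delta$, and $S^\perp=\{\Delta p:p\in\mathbb R^V\}$.

**LEMMA 3.** *Let $(A,L,U)$ be consistent. The infimum in (8) is attained at $\Delta p$ if and only if $x^p$ is a circulation.*

*Proof.* The supremum in (8) splits over the edges:

$$g^*(y)=\sum_{e\in E}\varphi_e(y_e),\qquad \varphi_e(t)=\sup_{l_e\le s\le u_e}\{ts-h_e(s)\}.$$

The function $s\mapsto ts-h_e(s)$ is continuous on $[0,\infty)$ and has derivative $t-\ln(s/a_e)$ for $s>0$. It increases up to $s=a_e\exp t$ and decreases afterwards, so the supremum is attained at $s=\tau_e(t)$. Trying the maximizer for $t$ at another point $t'$, and vice versa, gives

$$(t'-t)\,\tau_e(t)\le\varphi_e(t')-\varphi_e(t)\le(t'-t)\,\tau_e(t').$$

Since $\tau_e$ is continuous, $\varphi_e'=\tau_e$. Hence $g^*(\Delta p)=g^*(0)+\Phi(p)$. A differentiable convex function on $\mathbb R^V$ is minimized exactly where its gradient vanishes, so (5) completes the proof. ∎

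## 5. EXISTENCE OF SOLUTIONS

**THEOREM 4 (Schneider [15, Theorem 14]).** *For a consistent triple $(A,L,U)$, with $(V,E)$ the graph of $A$, the following conditions are equivalent.*

(i) *Problem 1 has a solution.*

(ii) *Some balanced matrix $X$ with $L\le X\le U$ has $x_{ij}>0$ exactly when $a_{ij}>0$.*

(iii) *If $W\subseteq V$ and some edge $e\in\delta^-(W)$ has $l_e=0$, then $l(\delta^-(W))<u(\delta^+(W))$.*

(iv) *The infimum in the dual problem (8) is attained.*

*Proof.* (i) ⇔ (iv): By Lemmas 1 and 3, both conditions say that $x^p$ is a circulation for some $p$.

(i) ⇒ (ii): The circulation $x^p$ is strictly positive and lies between $l$ and $u$. Extend it by zero.

(ii) ⇒ (iii): Apply (2) to the restriction of $X$ to $E$. An edge $e\in\delta^-(W)$ with $l_e=0<x_e$ makes the first inequality strict.

(iii) ⇒ (i): There are finitely many sets $W$. By Lemmas 1 and 2, it therefore suffices to show that each $W$ satisfies (6) for all sufficiently large $R$. As $R\to\infty$, the left side of (6) tends to $l(\delta^-(W))$ and the right side tends to $u(\delta^+(W))$. By (C2) and (2),

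$$l(\delta^-(W))\le u(\delta^+(W)).$$

If this inequality is strict, then (6) holds for large $R$.

If it is an equality, then $u_e<\infty$ on $\delta^+(W)$, and (iii) gives $l_e>0$ on $\delta^-(W)$. By (3), for large $R$ we then have $\tau_e(R)=u_e$ on $\delta^+(W)$ and $\tau_e(-R)=l_e$ on $\delta^-(W)$. So (6) holds with equality. ∎

## 6. RELATIONSHIP TO EARLIER WORK

The function $\Phi$ is classical. Minimizing a sum of integrals of edge characteristics goes back at least to Duffin's work on nonlinear networks [5]. For truncated scaling, the conjugates $\varphi_e$ are computed in [15, (11)], within the framework of [13], and the dual problem is studied in [16]. Lemma 1 makes precise the interpretation of $\Lambda$ given in [15].

We also claim no novelty for the statement of Lemma 2. It can be deduced from Hoffman's theorem together with Minty's theory of monotone networks [11, 12]. Desoer and Wu [4] give related solvability criteria for resistive networks.

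The idea that an empty level of vertex labels determines a cut is familiar from push–relabel algorithms for maximum flow [3, 7]. Two recent papers are also close in spirit. Li and Wice [10] decrease an energy of the same form as $\Phi$ to compute approximate circulations. Trabelsi [17, Lemma 3.4] represents a maximum flow by truncated differences of potentials in a cube, starting from a flow of minimum energy and using shortest paths.

What we add is the proof of Lemma 2. At a minimizer over a large enough cube, the optimality conditions (7) and the cut inequality (6) have opposite signs, so every net outflow vanishes. This argument does not need a circulation to start from. Consequently it proves Hoffman's theorem as well.

**COROLLARY 5 (Hoffman [8]).** *Let $(V,E)$ be a finite directed graph, and let $0\le l\le u$, with $l$ finite and $u$ possibly infinite. A circulation with $l\le x\le u$ exists if and only if $l(\delta^-(W))\le u(\delta^+(W))$ for every $W\subseteq V$.*

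*Proof.* Necessity is (2). For sufficiency, take $\tau_e(t)=\min\{u_e,\max\{l_e,t\}\}$. For large $R$ we have $\tau_e(-R)=l_e$ and $\tau_e(R)=\min\{u_e,R\}$ on every edge. Thus (6) holds for all $W$ once $R$ is large enough, and Lemma 2 applies. ∎

The cube also controls the size of the scaling factors. Bounds of a similar kind for problems without truncation appear in [1, Lemma 3.3] and [2, Lemma 3.5].

**COROLLARY 6.** *Let $(A,L,U)$ be consistent, let $X$ satisfy Theorem 4(ii), and let $\rho>1$ satisfy $\rho^{-1}\le x_e/a_e\le\rho$ for all $e\in E$. Then Problem 1 has a solution with $\max_id_i/\min_id_i\le\rho^{\,n-1}$. The exponent cannot be lowered.*

*Proof.* Put $R=\ln\rho$. Since $x_e=\tau_e(\ln(x_e/a_e))$, we have $\tau_e(-R)\le x_e\le\tau_e(R)$. So (6) follows from the equality in (2).

Now minimize $\Phi$ over the smaller cube $[0,(n-1)R]^V$. If one of the intervals $(kR,(k+1)R)$, $0\le k\le n-2$, contains no coordinate of the minimizer $p$, the proof of Lemma 2 applies unchanged. Otherwise at least $n-1$ coordinates lie in $(0,(n-1)R)$. Their net outflows vanish by (5), and the remaining one vanishes by (1). In both cases Lemma 1 gives a solution with $1\le d_i\le\rho^{\,n-1}$.

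For sharpness, let $L=0$ and $U=+\infty$, and let the only nonzero entries of $A$ be $a_{i,i+1}=\rho$ and $a_{i+1,i}=\rho^{-1}$ for $1\le i<n$. The hypothesis holds with $x_e=1$ on $E$. Balance across $W=\{1,\dots,i\}$ forces $d_{i+1}=\rho d_i$ in every solution. ∎

## REFERENCES

1. Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, Much faster algorithms for matrix scaling, arXiv:1704.02315, 2017.
2. J. M. Altschuler and P. A. Parrilo, Near-linear convergence of the Random Osborne algorithm for matrix balancing, arXiv:2004.02837, 2020.
3. U. Derigs and W. Meier, Implementing Goldberg's max-flow-algorithm: a computational investigation, *Z. Oper. Res.* 33:383–403 (1989).
4. C. A. Desoer and F. F. Wu, Nonlinear Monotone Networks, Memorandum ERL-M321, Univ. of California, Berkeley, 1971.
5. R. J. Duffin, Nonlinear networks. IIa, *Bull. Amer. Math. Soc.* 53:963–971 (1947).
6. J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, *Linear Algebra Appl.* 114/115:717–735 (1989).
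7. A. V. Goldberg and R. E. Tarjan, A new approach to the maximum-flow problem, *J. Assoc. Comput. Mach.* 35:921–940 (1988).
8. A. J. Hoffman, Some recent applications of the theory of linear inequalities to extremal combinatorial analysis, *Proc. Sympos. Appl. Math.* 10:113–127 (1960).
9. M. Idel, A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps, arXiv:1609.06349, 2016.
10. J. Li and A. Wice, Maximum flow without the outer IPM, arXiv:2608.17384, 2026.
11. G. J. Minty, Monotone networks, *Proc. Roy. Soc. London Ser. A* 257:194–212 (1960).
12. R. T. Rockafellar, *Network Flows and Monotropic Optimization*, Wiley, 1984.
13. R. T. Rockafellar, *Convex Analysis*, Princeton U.P., 1970.
14. U. G. Rothblum and H. Schneider, Scalings of matrices which have prespecified row sums and column sums via optimization, *Linear Algebra Appl.* 114/115:737–764 (1989).
15. M. H. Schneider, Matrix scaling, entropy minimization, and conjugate duality. I. Existence conditions, *Linear Algebra Appl.* 114/115:785–813 (1989).
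16. M. H. Schneider, Matrix scaling, entropy minimization, and conjugate duality (II): The dual problem, *Math. Programming* 48:103–124 (1990).
17. O. Trabelsi, Rounded potentials certify exact maximum flow, arXiv:2611.20475, 2026.
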